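# On Attention Identifiability Across Analytic Transformer Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether two transformers that compute the same function must attend in the same way. The models may differ in depth, width and number of heads, and their token-wise maps may be arbitrary real-analytic functions. Consider unmasked encoders of depths $L,L'$ and widths $d,d'$ that agree exactly on an open set of embedding sequences of length $2n$, with $n\ge 80(Ld^2+L'd'^2)$. We prove that every *essential* head of one model reappears in the other: on all inputs of length $n$, the two attention matrices agree up to row and column scaling. In standard architectures, all heads are essential for almost all weights. The scaling cannot be removed, so the identifiable part of attention is its doubly stochastic normalization, which we call *balanced attention*. It follows that no analytic encoder with fewer heads or fewer layers reproduces a generic standard encoder exactly at all lengths. For causal models we prove a weaker statement about individual logits, under two generic conditions.

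## 1 Introduction

In this paper we study whether attention belongs to the function that a transformer computes, or only to one way of computing it. Intuitively, an attention pattern can explain a behavior only if a model could not have produced that behavior while attending quite differently.

Brunner et al. (2020) formalized this as *attention identifiability*. They showed that, on a sequence sufficiently longer than the head dimension, infinitely many attention matrices give the same head output. Their alternatives are chosen for one input at a time. Wiegreffe & Pinter (2019) argued that a convincing alternative should come from an entire model. Recent theorems rule out such alternatives inside fixed parametric families (Konda, 2026a;b). But a rival model need not belong to the same family. It may be deeper or wider, and its feed-forward blocks may be powerful enough to take over the work of a head.

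We allow all of this, provided that the token-wise maps are analytic and the two models agree exactly on real-valued input embeddings. Our findings are as follows.

For encoders, we show in Section 3 that long sequences make attention identifiable. Call a head essential if its logits couple queries to keys, it duplicates no other head, and it affects the output directly. Beyond a length polynomial in the depths and widths, every essential head has a counterpart in every equivalent encoder, with the same attention up to row and column scaling. No genericity is required of the rival, and the size of its feed-forward blocks plays no role. We also show that column scaling is a true ambiguity, and that some lower bound on the length is necessary.

In Section 4 we turn to the architecture. For almost all weights of a standard encoder with $L$ layers of $H$ heads, every encoder that agrees with it at all lengths has at least $LH$ heads and at least $L$ layers.

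In Section 5 we allow causal masks and position-dependent maps, such as rotary embeddings. Under two generic conditions, an equivalent model needs at least as many heads once the context is longer than $3(Ld+L'd')$. On much longer contexts it also reproduces most logits of the last position individually, up to offsets from a rational space of small dimension.

## 2 Background on Transformers

A transformer $T$ with $L$ layers (Vaswani et al., 2017) receives embeddings $X=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{d_0}$. We set $e_i^0=x_i$. Each head $h$ of layer $l$ applies token-wise maps to $e_i^{l-1}$ to obtain a query and a key $q_i^h,k_i^h\in\mathbb R^{d_q^h}$ and a value $v_i^h\in\mathbb R^{d_v^h}$. It then computes

$$
s^h_{ji}=q_j^h\cdot k_i^h,\qquad Z_j^h=\sum_i\exp(s^h_{ji}),\qquad A^h_{ji}=\frac{\exp(s^h_{ji})}{Z_j^h},\qquad o_j^h=\sum_iA^h_{ji}v_i^h .
$$

We write $S^h=(s^h_{ji})$ for the matrix of logits. A further token-wise map gives $e_j^l=\phi^l\big(e_j^{l-1},(o_j^h)_h\big)$, and the output is $(e_j^L)_j$.

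The *width* $d$ bounds the dimension of every $e_i^l$, as well as the sums $\sum_h d_q^h$ and $\sum_h d_v^h$ in each layer. It does not bound the hidden size of the token-wise maps.

**Analyticity.** All token-wise maps are real analytic on open sets that contain the arguments arising at the lengths under discussion. They are otherwise arbitrary. This covers residual connections, layer normalization with a positive stabilizing constant, and GELU or SwiGLU networks of any size. It does not cover ReLU.

Every quantity above is then an analytic function of $X$. In particular, two models that agree on a nonempty open set of inputs of some length agree on all inputs of that length.

**Encoders.** In an *encoder* there is no mask, and all positions use the same maps. As in Brunner et al. (2020), position embeddings are part of $x_i$. Permuting the input tokens then permutes all hidden states in the same way.

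We call a model *standard* if queries, keys and values are linear projections $W_Q^h,W_K^h,W_V^h$ of $\Psi^l(e_i^{l-1})$, and

$$
e_j^l=\Phi^l\Big(e_j^{l-1}+\sum_hW_O^ho_j^h\Big).
$$

Here $\Psi^l$ and $\Phi^l$ are fixed analytic maps on $\mathbb R^d$ that hold the normalizations and feed-forward blocks. When all $W_O^h$ vanish, the model acts on each token separately. We require that, in this case, each $\Psi^l(e^{l-1})$ and the output are nonconstant functions of the token. BERT (Devlin et al., 2019) has layers of this form. "Almost all weights" refers to Lebesgue measure on the projection matrices.

**Token-to-token derivatives.** We use the Jacobian $J=(\partial e_j^L/\partial x_i)$, whose block norms define the Hidden Token Attribution of Brunner et al. It factors as $J=G^L\cdots G^1$, where

$$
G^l_{ji}=\delta_{ji}B_j^l+\sum_{h\text{ in layer }l}C^h_{ji},\qquad
C^h_{ji}=A^h_{ji}\,\frac{\partial\phi^l}{\partial o^h_j}\Big[\partial v_i^h+(v_i^h-o_j^h)(q_j^h)^{T}\partial k_i^h\Big].\tag{1}
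$$

Here $\partial v_i^h$ and $\partial k_i^h$ are derivatives with respect to $e_i^{l-1}$. The matrix $B_j^l$ is the derivative of $e_j^l$ with respect to $e_j^{l-1}$ when all keys and values, including those at position $j$, are held fixed.

The *direct effect* of a head $h$ in layer $l$ is

$$
D^h_{ji}=B_j^L\cdots B_j^{l+1}\;C^h_{ji}\;B_i^{l-1}\cdots B_i^1 .
$$

It is the part of $J_{ji}$ that passes through the keys and values of $h$ and of no other head.

## 3 Attention Identifiability

Two heads $h$ and $g$, possibly of different encoders, are *equivalent at length $n$* if on every input of that length

$$
s^h_{ji}-s^g_{ji}=a_j+b_i\qquad\text{for all }j,i,
$$

for some numbers $a_j,b_i$ that may depend on the input. This says that $A^h$ and $A^g$ differ by a positive scaling of rows and columns. A head is *separable* if it is equivalent to a head with zero logits.

A head $h$ of $T$ is *essential at length $n$* if, at that length:

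1. it is not separable;
2. it is not equivalent to another head of $T$;
3. $D^h_{12}$ is not identically zero.

Conditions of this kind are needed, since an unused head, or a pair of heads that cancel, leaves no trace in the output. In a standard encoder, for almost all weights, every head is essential at every length $n\ge2$ (Appendix A).

**Theorem 1.** *Let $T$ and $T'$ be analytic encoders of depths $L,L'$ and widths $d,d'$. Put $P=Ld^2+L'd'^2$ and let $n\ge80P$. Suppose that $T$ and $T'$ agree on a nonempty open set of inputs of length $2n$. Then every head of $T$ that is essential at length $n$ is equivalent at length $n$ to a head of $T'$.*

Intuitively, the Jacobian is built from about $n^2$ exponentials and only $O(Pn)$ quantities attached to single tokens. The token-wise maps affect the coefficients only through the latter, and these are too few to imitate the exponentials. The difficulty is that a deep Jacobian mixes all heads along all paths. We will isolate the direct effects by evaluating it on inputs in which every token occurs twice.

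One observation is used several times. Repeating every token $r$ times leaves all embeddings and all $B_j^l$ unchanged, and divides $C^h$ and $D^h$ by $r$. Hence inequivalence and essentiality pass from a length to its multiples.

### 3.1 Upper bound for the rank of reweighted identities

The analytic functions on a connected open subset of a Euclidean space form an integral domain. All fields below are subfields of its fraction field and contain $\mathbb R$. We use the following case of a theorem of Ax (1971, Theorem 3).

**Ax's theorem.** *If analytic functions $u_1,\dots,u_r$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(u_1,\dots,u_r,\exp u_1,\dots,\exp u_r)$ has transcendence degree at least $r$ over $\mathbb R$.*

If these $u_\nu$ lie in a field $\mathbb K$ of transcendence degree at most $\tau$ over $\mathbb R$, it follows that

$$
\operatorname{trdeg}_{\mathbb K}\mathbb K(\exp u_1,\dots,\exp u_r)\ge r-\tau.\tag{2}
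$$

Consider finitely many identities, indexed by $\rho$,

$$
\sum_p c_{\rho p}\exp(u_{\rho p})=0,\tag{3}
$$

in which all $c_{\rho p}$ and $u_{\rho p}$ are analytic functions in $\mathbb K$. A *weighting* is a real-valued $\mathbb Q$-linear map $\Lambda$, defined on the span of the exponents and the constants, that vanishes on constants. It turns the left side of (3) into

$$
R_\rho^\Lambda=\sum_p\Lambda(u_{\rho p})\,c_{\rho p}\exp(u_{\rho p}).
$$

**Lemma 1.** *For any finite family of weightings, the matrix $\big(R^\Lambda_\rho(X)\big)_{\rho,\Lambda}$ has rank at most $\tau$ at every point $X$.*

*Proof.* Modulo constants, the exponents generate a finitely generated torsion-free abelian group. Choose a basis $u_1,\dots,u_r\in\mathbb K$ of this group, and write $u_{\rho p}=\sum_\nu m_{\rho p\nu}u_\nu+\text{const}$ with integer coefficients. Define

$$
N_{\rho\nu}=\sum_pm_{\rho p\nu}\,c_{\rho p}\exp(u_{\rho p}).
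$$

Then $R_\rho^\Lambda=\sum_\nu N_{\rho\nu}\Lambda(u_\nu)$, so it suffices to bound the rank of $N$.

Put $z_\nu=\exp u_\nu$. In characteristic zero, the $\mathbb K$-derivations of $\mathbb K(z_1,\dots,z_r)$ form a vector space whose dimension is the transcendence degree. By (2), this is at least $r-\tau$. A derivation $\delta$ is determined by the vector $(\delta z_\nu/z_\nu)_\nu$. Applying $\delta$ to (3) shows that this vector lies in the kernel of $N$.

Thus $N$ has rank at most $\tau$ over the function field. Its minors of order $\tau+1$ are therefore analytic functions that vanish identically. ∎

The conclusion holds at every input, including inputs with repeated tokens.

### 3.2 Weightings from token swaps

The logits of the two models may satisfy unknown rational relations, and a weighting must respect all of them. Permutation symmetry lets us construct weightings without knowing these relations.

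Fix a length $m\ge4$. Call the positions $2a-1$ and $2a$ the *pair $a$*, for $a\le\lfloor m/2\rfloor$. Let $\varepsilon_a\in\mathbb R^m$ have entries $+1,-1$ on this pair and zeros elsewhere. For every head, define the functions

$$
\Delta^h_m=\varepsilon_1^TS^h\varepsilon_2,\qquad \tilde\Delta^h_m=\varepsilon_2^TS^h\varepsilon_1 .
$$

**Lemma 2.** *Let $\lambda$ be a $\mathbb Q$-linear functional on the span of these functions. For all $a\ne b$ there is a weighting $\Lambda_{ab}$ such that, entrywise and for every head of either model,*

$$
\Lambda_{ab}(S^h)=\lambda(\Delta^h_m)\,\varepsilon_a\varepsilon_b^T+\lambda(\tilde\Delta^h_m)\,\varepsilon_b\varepsilon_a^T.\tag{4}
$$

*Proof.* Let $\sigma_a$ act on functions of $X$ by exchanging the two tokens of pair $a$. The operator $\Theta=(1-\sigma_a)(1-\sigma_b)$ is linear and annihilates constants.

If neither $j$ nor $i$ belongs to pair $a$, then $\sigma_as^h_{ji}=s^h_{ji}$, and likewise for $b$. So $\Theta s^h_{ji}=0$ unless one index lies in each pair. In the remaining cases $\Theta s^h_{ji}$ is an alternating sum of four logits, and we obtain

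$$
\Theta S^h=(\varepsilon_a^TS^h\varepsilon_b)\,\varepsilon_a\varepsilon_b^T+(\varepsilon_b^TS^h\varepsilon_a)\,\varepsilon_b\varepsilon_a^T .
$$

Define $\Lambda_{ab}$ by applying $\Theta$, relabeling the tokens so that pairs $a,b$ become pairs $1,2$, and then applying $\lambda$. ∎

The function $\Delta_m^h$ also determines the equivalence class of a head.

**Lemma 3.** *If $m\ge d_q^h+d_q^g+3$, then $h$ and $g$ are equivalent at length $m$ if and only if $\Delta^h_m=\Delta^g_m$.*

*Proof.* Equivalence clearly gives equality. For the converse, write $s^h_{ji}-s^g_{ji}=\hat q_j\cdot\hat k_i$, with $\hat q=(q^h,-q^g)$ and $\hat k=(k^h,k^g)$. By symmetry,

$$
(\hat q_j-\hat q_{j'})\cdot(\hat k_i-\hat k_{i'})=0\tag{5}
$$

whenever the four indices are distinct. We must remove this restriction.

Let $r\le d_q^h+d_q^g$ be the largest affine dimension of $\{\hat k_1,\dots,\hat k_m\}$ over all inputs. By symmetry and analyticity, there is a dense set of inputs on which any $r+1$ of these vectors are affinely independent. On this set, the $m-2$ vectors $\hat k_i$ with $i\notin\{j,j'\}$ have the same affine hull as all $m$ vectors. So (5) holds there for all indices, and by continuity it holds on all inputs. This is the definition of equivalence. ∎

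### 3.3 Direct effects on doubled inputs

We now prove Theorem 1. Let $h_0$ be a head of $T$ that is essential at length $n$.

At length $m$, let $\mathbb K_m$ be generated over $\mathbb R$ by the entries of

$$
B_j^l,\quad \partial\phi^l/\partial o_j^h,\quad\partial k_j^h,\quad\partial v_j^h,\quad q_j^h,\quad k_j^h,\quad v_j^h,\quad o_j^h,\quad Z_j^h,
$$

for all positions, layers and heads of both models. A layer of width $d$ contributes at most $4d^2+5d\le9d^2$ generators per position. Hence

$$
\operatorname{trdeg}_{\mathbb R}\mathbb K_m\le9Pm.\tag{6}
$$

All logits lie in $\mathbb K_m$. Every entry of $C^h_{ji}$ or $D^h_{ji}$ is $\exp(s^h_{ji})$ times an analytic element of $\mathbb K_m$.

Take $m=2n$. The head $h_0$ is not separable at this length, so $\Delta^{h_0}_{2n}\ne0$ by Lemma 3. Choose $\lambda$ with $\lambda(\Delta_{2n}^{h_0})\ne0$. Set $\omega_h=\lambda(\Delta^h_{2n})$ for heads of $T$, and $\omega_h=-\lambda(\Delta^h_{2n})$ for heads of $T'$.

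**Lemma 4.** *On inputs of length $n$, and for all $j\neq i$,*

$$
\sum_h\omega_hD^h_{ji}=0,\tag{7}
$$

*where the sum runs over the heads of both models.*

*Proof.* Fix one output coordinate and one input coordinate, and take the corresponding entry of each block of $J$, $J'$ and $D^h$. At length $2n$ the models agree, so

$$
\varepsilon_{a'}^T(J-J')\varepsilon_{b'}=0\qquad(1\le a'<b'\le n).
$$

Expanding the products by (1) puts these identities in the form (3). Each exponent is a sum of logits along a path.

Since a weighting is additive, reweighting obeys the product rule. It replaces $J$ by

$$
\sum_lG^L\cdots G^{l+1}\,\dot G^l\,G^{l-1}\cdots G^1,\qquad \dot G^l_{ji}=\sum_{h\text{ in layer }l}\Lambda(s^h_{ji})\,C^h_{ji},
$$

and similarly for $J'$.

Given $X=(x_1,\dots,x_n)$, evaluate at the doubled input $(x_1,x_1,\dots,x_n,x_n)$. There $C^h_{ji}$ depends only on the pairs containing $j$ and $i$. Its contributions to (1) therefore cancel against $\varepsilon_a$ on either side:

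$$
G^l(\varepsilon_a\otimes I)=\varepsilon_a\otimes B_a^l(X),\qquad(\varepsilon_a^T\otimes I)\,G^l=\varepsilon_a^T\otimes B_a^l(X).
$$

Only direct effects remain. The reweighted left side of identity $(a',b')$ equals

$$
\frac12\sum_h\pm\big(\varepsilon_{a'}^T\Lambda(S^h)\varepsilon_{b'}\big)\,D^h_{a'b'}(X),
$$

with sign $+$ for $T$ and $-$ for $T'$.

Now take the weightings $\Lambda_{ab}$ with $a<b$. By (4), the factor in parentheses is $4\lambda(\Delta^h_{2n})$ if $(a',b')=(a,b)$, and zero otherwise. The matrix in Lemma 1 is thus diagonal, with entries $2\sum_h\omega_hD^h_{ab}(X)$. By (6), at most $18Pn$ of them are nonzero at any $X$.

These entries are analytic functions that differ only by a permutation of the tokens. If one were not identically zero, all $\binom n2$ would be nonzero at some input. But $\binom n2>18Pn$. So they all vanish, and symmetry gives (7) for all $j\ne i$. ∎

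### 3.4 Separating the heads

We now work at length $n$. Choose a $\mathbb Q$-linear functional $\mu$ that takes different values on different members of the finite set $\{\Delta_n^h\}$, and put $\mu_h=\mu(\Delta^h_n)$. By Lemma 3, $\mu_h=\mu_g$ exactly when $h$ and $g$ are equivalent.

We claim that if (7) holds for some real coefficients $\omega_h$, then it also holds for the coefficients $\mu_h\omega_h$.

To see this, fix one entry of the blocks again. Take the identities (7) with $(j,i)=(2a'-1,2b'-1)$ and $a'<b'\le\lfloor n/2\rfloor$. Take the weightings $\Lambda_{ab}$, $a<b$, that Lemma 2 builds from $\mu$. By (4), the matrix in Lemma 1 is diagonal, with entries

$$
\sum_h\mu_h\omega_hD^h_{2a-1,\,2b-1}.
$$

Its rank is at most $9Pn$, while its size is at least $(n-1)(n-3)/8>9Pn$. The symmetry argument at the end of Lemma 4 shows that every entry vanishes identically. This proves the claim.

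By iteration, $\sum_hp(\mu_h)\,\omega_hD^h_{12}=0$ for every polynomial $p$. Choose $p$ to equal $1$ at $\mu_{h_0}$ and $0$ at the other values of $\mu_h$. Then

$$
\sum_{h\text{ equivalent to }h_0}\omega_hD^h_{12}=0 .
$$

The term of $h_0$ is not identically zero, and no other head of $T$ occurs in the sum. So a head of $T'$ must occur. This proves Theorem 1. ∎

If the models agree at all lengths, the conclusion extends to short sequences.

**Corollary 1.** *Let two analytic encoders $T,T'$ agree at all lengths, and let a head $h$ of $T$ be essential at some length. Then one head of $T'$ is equivalent to $h$ at every length.*

*Proof.* For each head of $T'$ that is inequivalent to $h$ at some length, pick one such length. Let $n\ge80P$ be a common multiple of these lengths and of a length at which $h$ is essential. All those heads remain inequivalent to $h$ at length $n$. The head supplied by Theorem 1 is therefore not one of them. ∎

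### 3.5 Balanced attention

Every positive square matrix can be scaled, by positive row and column factors, to exactly one doubly stochastic matrix (Sinkhorn, 1964). We call this normalization of $A^h$ the *balanced attention* $\bar A^h$. Two heads are equivalent exactly when their balanced attention agrees. Theorem 1 thus says that balanced attention is identifiable. The rest of the attention matrix is not.

**Proposition 1.** *Let $h$ be a head in layer $l$ of an encoder of width $d$. Let $X$ be an input at which the embeddings $e^{l-1}_i$ are distinct. Let $\tilde A$ be any positive row-stochastic matrix with the same doubly stochastic normalization as $A^h(X)$. Then some encoder of the same depth and width at most $d+1$ has the same outputs at all lengths, and its head $h$ has attention $\tilde A$ at $X$.*

*Proof.* There are numbers $b_i$ such that $\tilde A$ is the row-wise softmax of $s^h_{ji}+b_i$. Choose a polynomial $\beta$ with $\beta(e_i^{l-1})=b_i$. Replace the query, key and value maps by

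$$
(q,1),\qquad(k,\beta),\qquad\exp(-\beta)\,(v,1).
$$

The new attention at $X$ is $\tilde A$. On any input, the new head output at position $j$ is a positive multiple of $\sum_i\exp(s^h_{ji})(v_i^h,1)$. The map $\phi^l$ can divide by the last coordinate, recover $o_j^h$, and continue as before. ∎

A preference for one token that is shared by all queries can therefore be added or removed at no cost in the output. This parallels the observation of Brunner et al. (2020) that the peak on [SEP] disappears from their effective attention. What survives every change of model are the cross-ratios $A_{ji}A_{j'i'}/(A_{ji'}A_{j'i})$, which record how two queries differ in their preference between two keys.

### 3.6 Short sequences

Theorem 1 needs a lower bound on the length. Let $T$ have scalar tokens and one head with $q_i=k_i=v_i=x_i$, and let it output $o_j$. This head is essential at every length $n\geq 2$.

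At length $m$, a head with zero logits and values $(x_i,x_i^2,\dots,x_i^m)$ gives every position the first $m$ power sums of the tokens, as in Zaheer et al. (2017). By Newton's identities, the companion matrix $\Gamma$ of $\prod_i(z-x_i)$ is a polynomial function of these sums. An analytic token-wise map then computes

$$
o_j=\frac{\operatorname{tr}\big(\Gamma\exp(x_j\Gamma)\big)}{\operatorname{tr}\exp(x_j\Gamma)} .
$$

So uniform attention at width $d'=2n$ reproduces $T$ at length $2n$. For one-layer rivals of this model, the critical length lies between the orders $d'$ and $d'^2$. We do not determine the exact order.

## 4 Architecture Identifiability

Corollary 1 finds each head in the rival model, but does not say in which layer. To locate it, we treat its logits as the output of a shallower transformer and apply the corollary again.

**Theorem 2.** *Let $T$ be a standard encoder with $L$ layers of $H$ heads. For almost all weights, every analytic encoder $T'$ that agrees with $T$ at all lengths has the following properties.*

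1. *The $LH$ heads of $T$ are equivalent, at all lengths, to $LH$ distinct heads of $T'$.*
2. *A head of $T'$ that is equivalent at all lengths to a head in layer $l$ of $T$ lies in layer $l$ or later.*

*In particular, $T'$ has at least $LH$ heads and at least $L$ layers, whatever its width.*

*Proof.* All heads of $T$ are essential, and hence pairwise inequivalent. Corollary 1 gives the first statement.

For a head $h$ in layer $l$, let $\bar q$ and $\bar k$ be the means of its queries and keys over the $n$ positions. Define

$$
y_j^h=\frac1n\sum_i\big((q_j^h-\bar q)\cdot(k_i^h-\bar k)\big)^2 .
$$

The expression being squared is the logit after centering rows and columns. So $y^h$ depends only on the equivalence class of $h$.

The function $y^h$ is computed by an encoder $T_h$. It consists of the first $l-1$ layers of $T$, followed by one head with zero logits that averages $(q,k,kk^T)$, and a token-wise map. For almost all weights, every head in layer $l-1$ is essential in $T_h$ (Appendix A).

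We prove the second statement by induction on $l$. The case $l=1$ is trivial. Let $l>1$, and let $h'$ be equivalent to $h$ at all lengths. Build $T'_{h'}$ from $T'$ in the same way. Then $T_h$ and $T'_{h'}$ agree at all lengths.

Take a head $g$ in layer $l-1$ of $T$. By Corollary 1, it has a counterpart $g'$ in $T'_{h'}$. Since $g$ is not separable, $g'$ is not the added head with zero logits. So $g'$ is a head of $T'$ in a layer before that of $h'$. By induction $g'$ lies in layer $l-1$ or later, and hence $h'$ lies in layer $l$ or later. ∎

## 5 Identifiability under Causal Masking

In a *decoder*, position $j$ attends only to positions $i\le j$. We also let every token-wise map depend on the position, which covers rotary embeddings. Token swaps are then no longer available. A rival can also divide the positions of one head among several heads, so we compare individual logits.

Let $T$ and $T'$ be analytic decoders with $M$ and $M'$ heads. Let $y$ and $y'$ be scalar outputs at position $n+1$. Fix a context $x_1,\dots,x_n$, and regard everything at position $n+1$ as a function of the last token $x$. We drop that position from the notation. The keys and values of the context do not depend on $x$, so the logits are

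$$
s_i^h(x)=q^h(x)\cdot k_i^h,\qquad i\le n.
$$

We consider them modulo constants. This corresponds to the column scaling of Section 3.5.

Let $\gamma^h$ be the gradient of $y$ with respect to $o^h$. By the chain rule and causality,

$$
\frac{\partial y}{\partial x_i}=\sum_h\sum_{a=i}^n\exp(s_a^h)\,c^h_{ai},\qquad
c^h_{ai}=\frac{(\gamma^h)^T}{Z^h}\Big[\frac{\partial v_a^h}{\partial x_i}+(v_a^h-o^h)(q^h)^T\frac{\partial k_a^h}{\partial x_i}\Big].\tag{8}
$$

We call $T$ *regular* at the context if:

1. for each $i$, the $M$ row vectors $c_{ii}^h(x)$ are linearly independent for some $x$;
2. its $Mn$ logits are linearly independent over $\mathbb Q$ modulo constants.

The first condition requires $M\le d_0$. For standard decoders, both conditions hold for almost all weights and contexts, provided that the token-wise maps preserve at least $M$ input dimensions (Appendix A).

**Theorem 3.** *Suppose that $y=y'$ on a nonempty open set of inputs of length $n+1$. Fix a context at which $T$ is regular, and put*

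$$
\tau=\sum_{h\text{ of }T\text{ or }T'}(d_q^h+d_v^h+1)\le3(Ld+L'd').
$$

*Then the following hold modulo constants.*

*(a) Every logit of $T$ is a rational linear combination of the logits of $T'$ and of a fixed set of at most $\tau$ logits of $T$. Consequently, the logits of $T'$ span a rational space of dimension at least $Mn-\tau$, and $M'\ge M$ if $n>\tau$.*

*(b) For every integer $m\ge1$ there is a rational space $W$ of functions, of dimension at most $m\tau$, with this property: all but $M'n/m+m\tau$ logits of $T$ differ from a single logit of $T'$ by an element of $W$.*

For models of fixed size and $m=\lceil\sqrt n\,\rceil$, part (b) matches all but $O(\sqrt n)$ of the $Mn$ logits. For two models with 144 heads of dimension 64, we have $\tau=37{,}152$.

### 5.1 The span of the logits

Let $\mathbb K$ be generated over $\mathbb R$ by the entries of $q^h$, $\gamma^h/Z^h$ and $\gamma^h\cdot o^h/Z^h$, over the heads of both models. It has transcendence degree at most $\tau$. It contains all logits and all entries of the $c^h_{ai}$.

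View (8) as a linear system over $\mathbb K$ in the $Mn$ unknowns $\exp(s_a^h)$. It is block triangular, and the first regularity condition gives each diagonal block full column rank. So each unknown is a $\mathbb K$-linear combination of the entries of the $\partial y/\partial x_i$. Since $y=y'$, applying (8) to $T'$ gives:

> $(*)$ The exponential of each logit of $T$ is a $\mathbb K$-linear combination of exponentials of logits of $T'$.

Let $E$ and $E'$ be the sets of logits of the two models modulo constants, and let $V$ be the rational span of $E\cup E'$. For a subspace $W\subseteq V$, put $\mathbb K_W=\mathbb K(\exp u:u\in W)$. This field has transcendence degree at most $\dim W$ over $\mathbb K$. Together with (2), this gives

$$
\operatorname{trdeg}_{\mathbb K_W}\mathbb K_V\ge\dim V-\dim W-\tau.\tag{9}
$$

Take $W=\operatorname{span}E'$. By $(*)$, $\mathbb K_V$ is algebraic over $\mathbb K_W$, so $\dim V/W\le\tau$. This is the first assertion of (a). The second regularity condition then gives $M'n\ge\dim W\ge Mn-\tau$, which proves the rest.

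### 5.2 Individual logits

We first show that every subspace $W\subseteq V$ is contained in a subspace $W^+$ such that

$$
\dim W^+\le\dim W+\tau,\qquad\big|(E\cup E')/W^+\big|\le\big|E'/W\big|.\tag{10}
$$

Here $|E'/W|$ counts the cosets of $W$ that meet $E'$.

Choose a transcendence basis $\exp u_1,\dots,\exp u_t$ of $\mathbb K_V$ over $\mathbb K_W$. On the rational function field that it generates, take the valuation that is trivial on $\mathbb K_W$ and assigns rationally independent real values to these $t$ elements. Extend it to a real valuation $\operatorname{val}$ on the algebraic extension $\mathbb K_V$.

The map $u\mapsto\operatorname{val}(\exp u)$ is $\mathbb Q$-linear on $V$, vanishes on $W$, and has rank at least $t$. Let $W^+$ be its kernel. The dimension bound in (10) follows from (9).

Exponentials from distinct cosets of $W^+$ have distinct valuations, so they are linearly independent over $\mathbb K_W$. By $(*)$, the exponentials of $E\cup E'$ lie in the $\mathbb K_W$-span of those of $E'$. That span has dimension at most $|E'/W|$. This proves (10).

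Now set $W_0=0$ and $W_{r+1}=W_r^+$, and let $b_r=|E'/W_r|$. By (10), at most $b_{r-1}-b_r$ cosets of $W_r$ meet $E$ but not $E'$. Since $b_0\le M'n$, some $r\in\{1,\dots,m\}$ satisfies $b_{r-1}-b_r\le M'n/m$.

The logits of $T$ in these cosets are linearly independent. They lie in the span of $W_r$ and one representative of each coset. Hence there are at most $M'n/m+m\tau$ of them. Taking $W=W_r$ proves (b). ∎

### 5.3 The length needed to rule out uniform attention

Fix a one-layer, one-head decoder $T$ that is regular at some context of length $n$. If a decoder with zero logits computes the same output, part (a) gives $n\le3(d+L'd')$. This bound has the right order in $L'd'$.

Indeed, suppose that $d'\ge d_0+d_v+1$ and $n\le L'\lfloor d'/(d_q+d_v)\rfloor$. Divide the context into $L'$ groups of at most $\lfloor d'/(d_q+d_v)\rfloor$ positions, and let every position retain its own token.

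In layer $l$, the positions of group $l$ write their keys and values into disjoint coordinates of one head with zero logits. All other positions write zero. The last position multiplies the head output by $n+1$ to read these keys and values, and adds their terms to the running sum $\sum_i\exp(q\cdot k_i)(v_i,1)$. After the last layer it adds its own term, divides by the last coordinate, and applies the output map of $T$. This computes $y$ exactly.

## 6 Related Work

Jain & Wallace (2019) found alternative attention distributions that preserve individual predictions. Wiegreffe & Pinter (2019) and Pruthi et al. (2020) trained whole models to produce different attention, with approximately preserved behavior. Brunner et al. (2020) gave the null space argument and introduced effective attention. Bhardwaj et al. (2021) added the rank constraint imposed by the keys, and Naim & Asher (2024) studied another projection. These three theoretical analyses concern one head on one input. Wen et al. (2023) showed that very different attention patterns solve bounded Dyck languages. Their inputs are discrete, so their result is compatible with ours.

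The closest positive results concern the identifiability of parameters. Henry et al. (2025) described the generic fibers of deep unnormalized attention and of a single softmax layer. Konda (2026a) proved the analytic case of their conjecture for deep normalized single-head attention, and Konda (2026b) treated LLaMA-style decoders. Sarangi et al. (2026) identify multi-head attention from finitely many probes. These results work within specified parametric families, where they can recover the weights themselves. We recover attention only, but against rivals of any depth and width with arbitrary analytic token-wise maps. We know of no earlier identifiability theorem in this setting. Chen et al. (2024) proved depth lower bounds for finite-precision decoders, whereas Theorem 2 concerns exact computation by encoders.

Several ingredients come from elsewhere. The transcendence bound is due to Ax (1971). Comparing algebraically rich matrix entries with the few parameters of a circuit goes back to Shoup & Smolensky (1996). Expanding a transformer into paths is familiar from Elhage et al. (2021). Centered pairwise logits (Yin et al., 2020) and doubly stochastic attention (Sander et al., 2022) have both been used to design architectures. Here they arise as the part of ordinary softmax attention that the function determines.

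## 7 Conclusion

Long sequences make attention ambiguous on a single input, but they make it identifiable from the function. For essential heads of analytic encoders, the identifiable part is exactly balanced attention. For generic standard encoders, the function also fixes the least possible number of heads and layers. For regular decoders, weaker conclusions start at a context length linear in depth times width.

These results are structural. They assume exact agreement on real embeddings, and they do not cover approximate agreement or agreement on a finite vocabulary. The length in Theorem 1 is of order $10^9$ for two models of the size of BERT-Base. It remains open whether a length linear in the width suffices for encoders, and under which assumptions decoders can be matched head by head.

## A Genericity in Standard Models

Each condition below says that some analytic function of the weights and the input does not vanish identically. A nonzero analytic function vanishes only on a null set. It therefore suffices to give one witness for each condition. There are countably many conditions, and their witnesses may differ.

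When all $W_O^h$ vanish, write $\psi^l(x)$ for $\Psi^l(e^{l-1})$ as a function of the token $x$. Let $\alpha^l(x)$ be the derivative of the output with respect to the argument of $\Phi^l$. By the nonconstancy assumption and the chain rule, $\partial\psi^l$ and $\alpha^l$ are nonzero for almost all $x$.

### A.1 Encoders

Fix $n\ge2$ and a head $g$ in layer $l$.

*Conditions 1 and 2.* Set all output projections to zero, along with the query projections of all other heads. Let the query and key of $g$ both consist of one nonconstant coordinate $f$ of $\psi^l$, padded with zeros. Then

$$
s^g_{11}-s^g_{12}-s^g_{21}+s^g_{22}=\big(f(x_1)-f(x_2)\big)^2\not\equiv0,
$$

while the same expression vanishes for every other head. So $g$ is neither separable nor equivalent to another head.

*Condition 3.* Set $W_K^g=0$ and $W_O^g=\epsilon U$, and let all other output projections vanish. Then

$$
D^g_{12}=\frac\epsilon n\,\alpha^l(x_1)\,UW_V^g\,\partial\psi^l(x_2)+O(\epsilon^2).\tag{11}
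$$

The product $UW_V^g$ can be any rank-one matrix. So the leading term can be made nonzero.

*The encoders $T_h$.* Let $h$ lie in layer $l+1$. The first witness also gives conditions 1 and 2 for $g$ in $T_h$. For condition 3, let the query and key of $h$ consist of one nonconstant coordinate $f$ of $\psi^{l+1}$. At $\epsilon=0$ we have $y_1^h=(f_1-\bar f)^2\operatorname{Var}(f)$, with the mean and variance taken over positions. Equation (11) then holds with $\alpha^l$ replaced by

$$
2(f_1-\bar f)\operatorname{Var}(f)\,\nabla f_1,
$$

where the gradient is taken with respect to the argument of $\Phi^l$. This vector is nonzero for almost all inputs, so the same choice of $UW_V^g$ is possible.

### A.2 Decoders

Take a standard model with a causal mask, and optionally with position-dependent rotations of queries and keys. Assume that $y$ is nonconstant when all $W_O^h$ vanish. Assume also that each $\partial\psi^l$ has rank at least $M$ at some point, and hence almost everywhere. This is the meaning of preserving $M$ input dimensions in Section 5.

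*Condition 1.* Fix $i$, and set $W_K^h=0$ and $W_O^h=\epsilon U^h$ for all heads. For $h$ in layer $l$,

$$
c^h_{ii}=\frac{\epsilon}{n+1}\,\alpha^l(x)\,U^hW_V^h\,\partial\psi^l(x_i)+O(\epsilon^2).
$$

The leading coefficient can be any vector in the row space of $\partial\psi^l(x_i)$. These spaces have dimension at least $M$, so we can choose $M$ independent vectors one at a time. They remain independent for small $\epsilon\ne0$.

*Condition 2.* Consider a rational combination of the logits in which $s_i^h$ has a nonzero coefficient. Set all output projections to zero, along with the query projections of the other heads. The mixed derivative of the combination with respect to $x$ and $x_i$ then comes only from $s_i^h$. It is nonzero for suitable $W_Q^h$ and $W_K^h$, because $\partial\psi^l\neq0$ and the rotations are invertible. So the combination is nonconstant in $x$ for almost all weights and contexts. There are only countably many rational combinations, and the condition follows.
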